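# Minimax rates for the bias added by sample splitting in two-stage stochastic linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Two-replication estimators of the optimality gap split a sample of size $n$ in half, which increases their bias. Stockbridge and Bayraksan proposed to limit this excess bias by forming the halves from a minimum-weight perfect matching. We ask how small the excess bias can be made by any rule that sees the observations but not the objective, and whether matching is a best rule. We consider two-stage stochastic linear programs with fixed recourse, random right-hand sides, a fixed number of first-stage variables, and a fixed number $d$ of random parameters in the unit cube. If the distribution has a density bounded above and away from zero, every rule has worst-case excess bias of order at least $n^{-1/2-3/(2d)}$. Euclidean matching, with each pair divided by a fair coin, then attains this order for $d\ge7$, and attains it up to a logarithmic factor for every $d$. Over arbitrary distributions and for $d\ge 7$, the worst-case order of matching is instead $n^{-1/2-1/(d-1)}$. In that setting a polynomial-time rule that balances affine functions retains the optimal order, provided the recourse function has a bounded number of pieces.

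**Keywords** Stochastic programming · Optimality gap estimation · Bias · Minimum-weight matching · Discrepancy · Minimax rates

**Mathematics Subject Classification** 90C15 · 65C05 · 11K38

## 1 Introduction

In this paper, we determine how much bias is unavoidable when a Monte Carlo sample is divided between two approximations of a stochastic program. The program is

$$z^*=\min_{x\in X}\mathbb E f(x,\tilde\xi),\tag{SP}$$

where $\tilde\xi$ has distribution $P$ on $\Xi=[0,1]^d$ and $f$ is the cost of a two-stage linear program.

The optimal value of a sample approximation underestimates $z^*$ on average, so estimators of the optimality gap are biased upward [15]. The Averaged Two-Replication Procedure (A2RP) of Bayraksan and Morton [3] solves two approximations, each on half of the sample, and this adds further bias. Stockbridge and Bayraksan [20] choose halves that are closest to the full sample in the Kantorovich metric, which amounts to solving a minimum-weight perfect matching problem. They prove that the resulting procedure, A2RP-B, is consistent. They also show that it asymptotically removes the added bias in a newsvendor problem with $d=1$.

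Their splitting rule never looks at $f$. It is natural to ask whether some other rule with this property does better. Let

$$r_n=n^{-1/2-3/(2d)},$$

and call $P$ *regular* if it has a density bounded above and away from zero. We divide each Euclidean matched pair by a fair coin, a choice that [20] leaves unspecified. For fixed $d$ and a fixed number of first-stage variables, we prove the following.

- For regular $P$, every rule adds bias of order at least $r_n$ on some simple recourse problem (Theorem 1).
- For regular $P$, matching adds $O(r_n(\log n)^{1/2+3/d})$, and only $O(r_n)$ if $d\ge7$ (Theorems 2 and 3).
- Over all $P$, the worst case for matching is of order at least $n^{-1/2-1/(d-1)}$ if $d\ge2$, and exactly of this order if $d\ge7$ (Theorems 3 and 4).
- Over all $P$, and for recourse functions with a bounded number of pieces, another rule adds $O(r_n\sqrt{\log n})$ if $d\ge4$, and $O(r_n)$ if $d\ge7$ (Theorem 5).

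Other ways to tighten sampling bounds include changing the sampling scheme [12], resampling [13], and grouping scenarios with information from the objective [17]. The closest analysis of matching comes from experimental design, where pairs divided by coins are standard [2]. Cytrynbaum [10] shows that such designs leave an imbalance of order $n^{-1/2-1/d}$ between the halves for Lipschitz functions. He also shows that no pairing does better in the worst case, even for linear functions. Theorems 2 and 3 show that the excess bias is nevertheless polynomially smaller than this imbalance. The reason is that most of the imbalance can be absorbed into the randomness of the sample itself. No stability estimate that holds sample by sample can detect this effect (see Sect. 5).

Both of our exponents also occur in the approximation of zonoids. There, Bourgain, Lindenstrauss and Milman [5] proved a lower bound of order $r_n$, and Bourgain and Lindenstrauss [4] obtained the exponent $1/2+1/(d-1)$. Matoušek [16] and Siegel [18] closed the gap. The rule in Theorem 5 adapts Matoušek's construction. Those lower bounds do not give Theorem 1, which needs an imbalance on a constant fraction of test functions. Mean-square discrepancy bounds need not have such counterparts [9], and we obtain ours from the randomness of the sample.

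Section 2 lists our assumptions, and Sect. 3 defines the excess bias and collects the results we cite. Section 4 states the two splitting rules, and Sect. 5 works out a simple family of problems. The theorems are proved in Sect. 6, and Sect. 7 concludes.

## 2 Framework

As in [20], we take

$$f(x,\xi)=q_0x+\min_y\{qy: Wy=R(\xi)-T(\xi)x,\ y\ge0\},$$

where $R$ and $T$ are affine in $\xi$ and $f$ is finite on $X\times\Xi$. Write $f_x=f(x,\cdot)$. By duality, $f$ is convex and Lipschitz in each argument separately. Moreover, each $f_x$ is a maximum of at most $K$ affine functions, where $K$ depends only on $W$ and $q$. Norms on $\mathbb R^d$ and $\mathbb R^{d_x}$ are Euclidean. We use two assumptions:

(A1) $X\subseteq[-1,1]^{d_x}$ is a nonempty polytope, and $f$ is 1-Lipschitz in each argument.

(A2) $P$ has a density $p$ on $\Xi$ with $0<\underline p\le p\le\bar p<\infty$.

Assumption (A1) is a normalization and is always in force. Assumption (A2) is used only where stated.

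The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $d$, $d_x$ and, under (A2), on $\underline p$ and $\bar p$. After subtracting a constant from $f$, we have $|f|\le C$. We extend each $f_x$ to a convex 1-Lipschitz function on $\mathbb R^d$ by infimal convolution with the norm.

The sample size $n$ is even and sufficiently large, and $h=n^{-1/d}$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $Cn^{-2}$. The failure of such an event changes the expectation of a bounded quantity by $O(n^{-2})=O(r_n)$.

## 3 Background

### 3.1 The bias added by splitting

Let $\tilde\xi^1,\dots,\tilde\xi^n$ be i.i.d. from $P$, with empirical measure $P_n$. For a measure $\mu$, write $\mu g=\int g\,d\mu$ and $z(\mu)=\min_{x\in X}\mu f_x$.

A *splitting rule* assigns signs $\chi_i\in\{-1,1\}$ with $\sum_i\chi_i=0$. It may use the sample, the distribution $P$ and independent randomness, but not $f$. The two halves have empirical measures $P_n\pm D$, where

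$$D=\frac1n\sum_{i=1}^n\chi_i\delta_{\tilde\xi^i}.$$

The *excess bias* of the rule is

$$\Delta_n=\mathbb E\Big[z(P_n)-\tfrac12z(P_n+D)-\tfrac12z(P_n-D)\Big]\ge0 .$$

For every candidate solution, $\Delta_n$ equals the bias of the two-replication gap estimator minus the bias of the single-replication estimator that uses all $n$ observations.

### 3.2 Cited results

**(B1)** (Bernstein's inequality and a union bound.) Consider at most $n^C$ functions with $|g|\le b$ and $Pg^2\le v$, where $b^2\log n\le Cnv$. W.h.p., all of them satisfy $|(P_n-P)g|\le C\sqrt{v\log n/n}$ and $P_ng^2\le Cv$.

**(B2)** (Symmetrization and contraction [14].) For a separable class of bounded functions and independent fair signs $\epsilon_i$,
$$\mathbb E\sup_g(P_n-P)|g|\le2\,\mathbb E\sup_g \frac1n\sum_i\epsilon_ig(\tilde\xi^i).$$

**(B3)** (Zhai [21, Theorem 1.1].) Let $Y_1,\dots,Y_n$ be i.i.d. centered vectors in $\mathbb R^k$ of norm at most $b$. Then $n^{-1/2}\sum_iY_i$ is within quadratic Wasserstein distance $5\sqrt k\,b(1+\log n)/\sqrt n$ of the centered Gaussian with the same covariance.

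**(B4)** (Chazelle and Welzl [8].) For fixed $d\ge2$, any $N$ points of $\mathbb R^d$ can be ordered in polynomial time so that every half-space contains exactly one member of at most $CN^{1-1/d}$ consecutive pairs. Repeated points are allowed.

## 4 Two splitting rules

### 4.1 Matching

**Matching**
*Input:* The sample. *Output:* Signs $\chi$.

1. Find a perfect matching $(a_j,b_j)$, $j=1,\dots,n/2$, of the observations with minimum total Euclidean length.
2. Draw independent fair signs $\epsilon_j$. Give $a_j$ the sign $\epsilon_j$ and $b_j$ the sign $-\epsilon_j$.

Every outcome solves the partitioning problem of A2RP-B. Here $Dg=n^{-1}\sum_j\epsilon_j(g(a_j)-g(b_j))$, and $D$ is conditionally symmetric, so

$$\Delta_n=\mathbb E[z(P_n)-z(P_n+D)].$$

Hoeffding's inequality gives the following property. For each fixed $A$ and each $g$ with $|g|\le C$, with conditional probability at least $1-n^{-A}$ given the sample,

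$$|Dg|\le C_A\log n\,\Big(\sqrt{P_ng^2/n}+1/n\Big).\tag{1}$$

### 4.2 Affine balancing

The second rule combines Matoušek's use of small groups that few hyperplanes cross [16] with the random steps of the cube method [11]. Call an index *active* if $|\chi_i|<1$.

**Affine Balancing**
*Input:* The sample. *Output:* Signs $\chi$.

1. Set $\chi=0$.
2. While the number $N$ of active indices is at least $d+2$, perform a round:
   - 2.1. Order the active observations as in (B4) and form $\lfloor N/(d+2)\rfloor$ disjoint blocks of $d+2$ consecutive observations. Keep the half of the blocks, rounded up, that have the smallest diameters.
   - 2.2. In each kept block $B$, choose $0\ne u\in\mathbb R^B$ with $\sum_{i\in B}u_i=0$ and $\sum_{i\in B}u_i\tilde\xi^i=0$.
   - 2.3. Independently for each kept block, move $(\chi_i)_{i\in B}$ in direction $u$ or $-u$ to the boundary of $[-1,1]^B$. Choose the two probabilities so that the move has mean zero.
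3. Round the remaining active coordinates to $\pm1$ so that $\sum_i\chi_i=0$.

Step 3 is possible because $n$ is even: the $N$ remaining coordinates sum to an integer in $[-N,N]$ with the parity of $N$. Each round deactivates a constant fraction of the active indices, so there are $O(\log n)$ rounds.

## 5 Illustration: one first-stage variable

Let $X=[0,1]$ and $f_x=g_0+xg$. Then $z(\mu)=\mu g_0+\min\{0,\mu g\}$, and hence

$$\Delta_n=\tfrac12\,\mathbb E\big(|Dg|-|P_ng|\big)^+.\tag{2}$$

If $g$ is affine, centered and nonconstant under $P$, a uniformly random split gives $\Delta_n$ of order $n^{-1/2}$.

Now consider matching under (A2). With probability at least $1/2$, a constant fraction of the observations have no neighbor within distance $ch$. For such a sample, some coordinate $k$ satisfies $\sum_j(a_{jk}-b_{jk})^2\ge cnh^2$. Take $g=\xi_k-P_n\xi_k$. By Khintchine's inequality, the loss averaged over the coins is at least $cn^{-1/2-1/d}$. A bound that holds for all problems on each given sample therefore cannot reach $r_n$.

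This choice of $g$ depends on the sample, however. For a fixed $g$, formula (2) shows that an imbalance is costly only when $|P_ng|$ is equally small. This suggests that the worst problems use functions of small variance, such as ridges of height and width $h$. For these, $Dg$ and $P_ng$ are both of order $h^{3/2}n^{-1/2}=r_n$.

## 6 Theoretical properties

### 6.1 A lower bound for every rule

**Theorem 1** *Assume (A2) and let $d\ge1$. For every sufficiently large even $n$ and every splitting rule, there is a problem satisfying (A1) for which $\Delta_n\ge cr_n$. It has $X=[0,1]$ and simple recourse with $d+3$ rows, so $K\le2^{d+3}$.*

*Proof* **Test functions.** The use of ridges and high-order differences follows [1, 7]. Put

$$\varphi(u)=\sum_{j=0}^{d+2}(-1)^j\binom{d+2}{j}(u-j)^+ .$$

This is the $d$th difference of a hat function. It is supported in $[0,d+2]$, and its moments of order less than $d$ vanish.

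Let $w=\eta h$, with $\eta\in(0,1)$ to be chosen. The constants $c,C$ will not depend on $\eta$ until it is fixed. Let $\nu$ be the uniform law of $\zeta=(\theta,s)$ on $S^{d-1}\times[-2\sqrt d,2\sqrt d]$, and set $\phi_\zeta(\xi)=\varphi((\theta\cdot\xi-s)/w)$. This function is bounded and supported on a slab of width $Cw$, so $P\phi_\zeta^2$ and $P\phi_\zeta^4$ are at most $Cw$.

With $a(u)=\int\varphi(v)\varphi(v+u)\,dv$, we have

$$\kappa(\xi,\xi'):=\int\phi_\zeta(\xi)\phi_\zeta(\xi')\,d\nu=\frac{w}{4\sqrt d}\;\mathbb E_\theta\, a\big(\theta_1\|\xi-\xi'\|/w\big).$$

The function $a$ has compact support, and its moments of order less than $2d$ vanish. For $d\ge2$ the density of $\theta_1$ is smooth near zero, so a Taylor expansion of that density gives $\mathbb E_\theta a(\theta_1r)=O(r^{-1-2d})$ as $r\to\infty$. For $d=1$ this expectation vanishes for large $r$. Consequently, for a constant $c_0>0$,

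$$\kappa(\xi,\xi)=c_0w,\qquad \sup_\xi\int|\kappa(\xi,\xi')|\,P(d\xi')\le Cw^{d+1}.\tag{3}$$

**The imbalance in mean square.** Put $U(\zeta)=\sqrt{n/w}\,D\phi_\zeta$. Norms of functions of $\zeta$ are taken with respect to $\nu$. Whatever the signs are,

$$\big|\|U\|_2^2-c_0\big|\le\frac1{nw}\sum_{i\ne j}|\kappa(\tilde\xi^i,\tilde\xi^j)|.$$

By (3), the right side has mean at most $C\eta^d$. For small $\eta$, the event $\mathcal E$ that it is at most $c_0/2$ has probability at least $1/2$.

**The imbalance cannot be confined to few ridges.** Let $A>0$. On $\mathcal E$, the function $U\mathbf 1_{\{|U|>A\}}$ belongs to the deterministic class

$$\mathcal V=\{V:\|V\|_2\le C,\ \|V\|_{4/3}\le CA^{-1/2}\}.$$

Write $\hat V(\xi)=\int V(\zeta)\phi_\zeta(\xi)\,d\nu$. Since $\int UV\,d\nu=\sqrt{n/w}\,D\hat V$, on $\mathcal E$ we have

$$\int U^2\mathbf 1_{\{|U|>A\}}\,d\nu\le Z:=\sqrt{n/w}\,\sup_{V\in\mathcal V}P_n|\hat V|.$$

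The variable $Z$ does not involve the rule. The map $V\mapsto\hat V$, composed with its adjoint, is the integral operator on $L^2(P)$ with kernel $\kappa$. Schur's test and (3) therefore give $P\hat V^2\le Cw^{d+1}$ for $V\in\mathcal V$.

Let $U_0$ be defined like $U$, but with independent fair signs. Since $nw\ge\eta$,

$$\mathbb E\|U_0\|_4^4\le C\big(1+1/(nw)\big)\le C/\eta .$$

By (B2) and Hölder's inequality,

$$\mathbb EZ\le C\sqrt{nw^d}+2\,\mathbb E\sup_{V\in\mathcal V}\int U_0V\,d\nu\le C\eta^{d/2}+CA^{-1/2}\eta^{-1/4}.$$

Fix $\eta$ small and then $A$ large, so that $\mathbb EZ\le c_0/8$. It follows that

$$\mathbb E\int\min\{U^2,A^2\}\,d\nu\ge\mathbb E\big[\mathbf 1_{\mathcal E}(c_0/2-Z)\big]\ge c_0/8.\tag{4}$$

**The problem.** Let $g_+$ and $g_-$ be the sums of $\binom{d+2}{j}(\theta\cdot\xi-s-jw)^+$ over even and odd $j$, respectively. Then $g_+-g_-=w\phi_\zeta$. For $t\in[-H,H]$, with $H$ a constant to be chosen, set

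$$f_x=2^{-d-3}\Big[xg_++(1-x)g_--xw\big(P\phi_\zeta+t\sqrt{w/n}\big)\Big].$$

The nonnegative factors $x$ and $1-x$ can be moved inside the positive parts. Hence this is a simple recourse problem with $d+3$ rows. It satisfies (A1) for large $n$.

Let $Y=\sqrt{n/w}\,(P_n-P)\phi_\zeta$, so that $\mathbb EY^2\le C$. By (2),

$$\Delta_n=2^{-d-4}w^{3/2}n^{-1/2}\,\mathbb E\big(|U|-|Y-t|\big)^+.$$

Average over $\zeta\sim\nu$ and uniform $t$, neither of which affects the signs. If $|Y|\le H-A$, the average of $(|U|-|Y-t|)^+$ over $t$ is at least $\min\{U^2,A^2\}/(2H)$. By (4) and Chebyshev's inequality, the average of $\Delta_n$ is at least

$$\frac{cr_n}{H}\Big(\frac{c_0}{8}-\frac{CA^2}{(H-A)^2}\Big).$$

For large $H$, some pair $(\zeta,t)$ therefore gives the required problem. □

### 6.2 Matching under a regular distribution

We first record two properties of convex functions. Call $g$ a *DC function* if $g=g_1-g_2$, where $g_1$ and $g_2$ are convex and $C$-Lipschitz on $\mathbb R^d$. Let $\omega_g(y,t)\le C$ be the sum of the diameters of $\partial g_1(B(y,t))$ and $\partial g_2(B(y,t))$. On the ball $B(y,t)$, the function $g$ is an affine function plus an $\omega_g(y,t)$-Lipschitz function.

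**Lemma 1** *For a DC function $g$ and all $t,u>0$,*

$$\int_\Xi\omega_g(y,t)^2\,dy\le Ct\qquad\text{and}\qquad\int_{\Xi\cap\{|g|\le u\}}\|\nabla g\|^2\,dy\le Cu .$$

*Proof* For the first bound we may assume that $g$ is convex. Let $m(y)$ be the mean of $g-g(y)$ over $B(y,4t)$. Subtracting a supporting affine function at $y$ leaves a nonnegative convex function with mean $m(y)$ on that ball. By Jensen's inequality, this function is at most $2^dm(y)$ on $B(y,2t)$. Its subgradients on $B(y,t)$ therefore have norm at most $2^dm(y)/t$. Thus $\omega_g(y,t)\le Cm(y)/t$.

The second difference $g(y+v)+g(y-v)-2g(y)$ is nonnegative, and its integral along any line parallel to $v$ is at most $C\|v\|^2$. Averaging over $\|v\|\le4t$ gives $\int_\Xi m\le Ct^2$. Since $\omega_g\le C$, the first bound follows.

For the second bound, let $\gamma$ be $g$ truncated to $[-u,u]$. Along a segment parallel to an axis, $g'$ has bounded supremum and bounded total variation. Integration by parts gives $\int\mathbf 1_{\{|g|\le u\}}g'^2=\int g'\gamma'\le Cu$. Integrate over the segments and sum over the axes. □

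Next we bound the edge lengths. By the law of cosines, two vectors that make an angle of at most $2\pi/3$ satisfy

$$\|v-v'\|\le\|v\|+\|v'\|-\tfrac14\min\{\|v\|,\|v'\|\}.\tag{5}$$

**Lemma 2** *Under (A2), w.h.p. every matched pair has length at most $\ell=Ch(\log n)^{2/d}$.*

*Proof* Suppose that a pair $(a,b)$ has length $t>4h$. Let $u$ be an observation within $\rho=\sqrt{th}/5$ of its midpoint, and let $v$ be the partner of $u$. Relabel $a$ and $b$ so that $(v-u)\cdot(b-a)\ge0$.

Since $\rho\le t/10$, the vectors $b-u$ and $v-u$ make an angle of at most $2\pi/3$. Optimality of the matching and (5) give

$$t+\|u-v\|\le\|a-u\|+\|b-v\|\le\|a-u\|+\|b-u\|+\|u-v\|-\tfrac14\min\{\|b-u\|,\|u-v\|\}.$$

Also $\|a-u\|+\|b-u\|\le\sqrt{t^2+4\rho^2}\le t+2h/25$, and $\|b-u\|>h$. Hence $\|u-v\|<h/2$. In other words, every observation within $\rho$ of the midpoint has a neighbor closer than $h/2$.

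Now partition $\Xi$ into congruent cubes with side in $[2h,4h]$, and consider a Poisson process of intensity $np$. Independently, and with probability at least $c$, each cube contains exactly one point and this point lies in the concentric cube of half the side. Such a point has no neighbor closer than $h/2$.

A ball centered in $\Xi$ with radius $Ch(\log n)^{1/d}$ contains a cubical block of at least $C'\log n$ cubes, where $C'$ grows with $C$. There are at most $n$ blocks of a given size. For large $C$, all of them contain such a point with probability at least $1-n^{-3}$. Conditioning on the process having $n$ points multiplies the failure probability by at most $C\sqrt n$. W.h.p., this rules out $t>\ell$. □

**Theorem 2** *Assume (A1) and (A2). For every $d\ge1$, matching satisfies*

$$\Delta_n\le Cr_n(\log n)^{1/2+3/d}.$$

*Proof* We construct a second i.i.d. sample whose conditional mean reproduces the linear part of $D$. The construction is in the spirit of Stein's exchangeable pairs [19]. First replace $X$ by an $n^{-2}$-net with at most $n^C$ points, which changes each optimal value by at most $n^{-2}$.

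Let $s=d\ell\bar p/\underline p$, and let $e_1,\dots,e_d$ be the coordinate vectors. Define a Markov kernel $\Pi$ as follows. From $y$, jump to each of the points $y\pm se_k$ that lies in $\Xi$ with probability $\pi(y)=\underline p/(2d\,p(y))$, and otherwise stay at $y$. Since $p(y)\pi(y)$ is constant, $\Pi$ is reversible with respect to $P$. In particular $P\Pi=P$.

Put $v_j=a_j-b_j$ and $\Xi_0=[s,1-s]^d$. Call pair $j$ *good* if $a_j\in\Xi_0$ and $\|v_j\|\le\ell$. Given the sample and the coins, move all observations independently. For a good pair, move $a_j$ to $a_j\pm se_k$ with probability

$$\pi(a_j)\pm\frac{\epsilon_jv_{jk}}{2s},$$

and otherwise leave it in place. These probabilities are nonnegative by the choice of $s$. Move every other observation according to $\Pi$.

Each coin affects at most one observation, and averaging over that coin restores $\Pi$. Given the sample alone, the moves are therefore independent with kernel $\Pi$. The empirical measure $P_n'$ of the moved points thus has the same law as $P_n$.

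Let $\nabla_sg(y)$ have coordinates $[g(y+se_k)-g(y-se_k)]/(2s)$, and set

$$\beta_j(g)=\mathbf 1_{\{j\text{ good}\}}\,v_j\cdot\nabla_sg(a_j)-\big(g(a_j)-g(b_j)\big).$$

By construction,

$$\mathbb E[P_n'g\mid\text{sample, coins}]=(P_n+D)g+P_n(\Pi-I)g+\frac1n\sum_j\epsilon_j\beta_j(g).$$

Apply this to $g=f_{\tilde x}$, where $\tilde x$ attains $z(P_n+D)$. Since $\mathbb Ez(P_n)=\mathbb Ez(P_n')\le\mathbb EP_n'f_{\tilde x}$, we obtain

$$\Delta_n\le\mathbb E\max_x|P_n(\Pi-I)f_x|+\mathbb E\max_x\Big|\frac1n\sum_j\epsilon_j\beta_j(f_x)\Big|.\tag{6}$$

For $y\in\Xi_0$, the quantity $(\Pi-I)g(y)$ vanishes when $g$ is affine. So does $\beta_j(g)$ for a good pair. Define

$$\Omega_x(y)=Cs\big(\omega_{f_x}(y,s)+\mathbf 1_{\{y\notin\Xi_0\}}\big).$$

Then $|(\Pi-I)f_x|\le\Omega_x$. On the event of Lemma 2, we also have $|\beta_j(f_x)|\le\Omega_x(a_j)$. Moreover $\Omega_x\le Cs$, and $P\Omega_x^2\le Cs^3$ by Lemma 1.

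Since $P(\Pi-I)f_x=0$ and $ns\ge\log n$, (B1) bounds the first term of (6) by $C\sqrt{s^3\log n/n}$. It also gives $\max_xP_n\Omega_x^2\le Cs^3$ w.h.p. Hoeffding's inequality for the coins then gives the same bound for the second term. Substituting the value of $s$ completes the proof. □

### 6.3 Removing the logarithm

Convexity in $x$ reduces the problem to finitely many functions. The next lemma uses the observation that a nonnegative remainder with small mean has small variance, as in [6].

**Lemma 3** *Let $d\ge7$, let $P$ be arbitrary, and suppose that the rule satisfies (1). Then there are points $x_0,\dots,x_k\in X$ with $k\le d_x$, and a concave $C$-Lipschitz function $\Psi$ on $\mathbb R^{k+1}$, such that with $\mathbf f=(f_{x_0},\dots,f_{x_k})$,*

$$\mathbb E\big|z(\mu)-\Psi\big((\mu-P)\mathbf f\big)\big|\le Cr_n\qquad\text{for }\mu\in\{P_n,\ P_n+D,\ P_n-D\}.$$

*Proof* Let $\delta=Cn^{-1/2}\log n$. Apply (B1) and (1) on an $n^{-2}$-net of $X$. W.h.p., $\sup_x|(\mu-P)f_x|\le\delta/2$. In that case the minimum defining $z(\mu)$ is attained in the compact convex set

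$$X_0=\{x\in X:Pf_x\le z^*+\delta\}.$$

Let $k=\dim X_0$, and let $x_0,\dots,x_k\in X_0$ span a simplex of maximal $k$-dimensional volume. By maximality, the barycentric coordinates satisfy $|\lambda_i(x)|\le1$ on $X_0$. Put

$$w_x=f_x-\sum_i\lambda_i(x)f_{x_i}.$$

Then $|Pw_x|\le C\delta$ on $X_0$. Also, $w_x(\xi)$ is convex in $x$ and nonpositive on the simplex.

Let $\bar x$ be the centroid of the simplex. For $x\in X_0$, the point $y=\bar x+(\bar x-x)/(k+1)$ lies in the simplex, and $(k+2)\bar x=(k+1)y+x$. Convexity gives $w_x\ge(k+2)w_{\bar x}$. Since $w_{\bar x}\le0$, it follows that $|w_x|\le w_x-2(k+2)w_{\bar x}$. Therefore $P|w_x|\le C\delta$, and so $Pw_x^2\le C\delta$.

The function $w_x$ depends in a Lipschitz manner on the bounded vector $(x,\lambda(x))$. Hence the family $\{w_x\}$ contains a uniform $n^{-2}$-net of size $n^C$. By (B1) and (1), w.h.p.,

$$\sup_{x\in X_0}|(\mu-P)w_x|\le Cn^{-3/4}(\log n)^{3/2}\le Cr_n,$$

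where the last step uses $d\ge7$. Finally,

$$\mu f_x=Pf_x+\lambda(x)\cdot(\mu-P)\mathbf f+(\mu-P)w_x,$$

so we can take $\Psi(u)=\min_{x\in X_0}\{Pf_x+\lambda(x)\cdot u\}$. □

The next lemma bounds the variance that matching adds in terms of the variance already present.

**Lemma 4** *Let $d\ge4$. Put $\tau=h^{3/2}$ if (A2) holds, and $\tau=n^{-1/(d-1)}$ otherwise. If $g$ is a DC function with $Pg=0$ and $Pg^2=\sigma^2$, then w.h.p.*

$$\frac1n\sum_j\big(g(a_j)-g(b_j)\big)^2\le C\tau(\sigma+\tau).$$

*Proof* We begin with a standard swapping argument. Two matched pairs $(a,b)$ and $(a',b')$ that are both longer than $t$ cannot have $\|a-a'\|\le t$ and $\|b-b'\|\le t$, since rematching would shorten the total length. By packing, any ball of radius $t$ therefore contains the first endpoints of at most $C$ pairs with length in $(t,2t]$.

For almost every $y$, the number $\Lambda(y,t)=\|\nabla g(y)\|+\omega_g(y,t)$ is a Lipschitz constant of $g$ on $B(y,t)$. Let $(a,b)$ have length in $(t,2t]$. For almost every $y\in B(a,t)\cap\Xi$,

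$$|g(a)-g(b)|\le2t\Lambda(y,3t)\qquad\text{and}\qquad|g(y)|\le|g(a)|+Ct.$$

Square the first inequality and average it over this set, whose volume is at least $ct^d$. Sum over the pairs using the packing bound, and apply Lemma 1. Then sum over the length scales $t,2t,4t,\dots$, which gives a convergent series because $d\ge4$. With $\Sigma$ ranging over the indicated pairs, we obtain

$$\sum_{\|a_j-b_j\|>t}\big(g(a_j)-g(b_j)\big)^2\le Ct^{2-d}\Big(\int_\Xi\|\nabla g\|^2+t\Big),\tag{7}$$

$$\sum_{\|a_j-b_j\|>t,\ |g(a_j)|\le u}\big(g(a_j)-g(b_j)\big)^2\le Ct^{2-d}(u+t).\tag{8}$$

*Under (A2).* Lemma 1 and Chebyshev's inequality give $\int_\Xi\|\nabla g\|^2\le C(u+\sigma^2/u^2)$ for every $u>0$. Hence $\int_\Xi\|\nabla g\|^2\le C\sigma^{2/3}$. Let $m=\max\{h,\sigma^{2/3}\}$.

By (7), the pairs longer than $h$ contribute at most $Cnh^2m$. The other pairs contribute at most $nh^2P_n\Lambda(\cdot,h)^2$. Since $P\Lambda(\cdot,h)^2\le Cm$, this is w.h.p. at most $Cnh^2m$, by (B1). Finally, $h^2m\le h^{3/2}m^{3/2}\le\tau(\sigma+\tau)$.

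*For arbitrary $P$.* For $i\ge0$, put

$$u_i=2^i(\sigma+\tau),\qquad N_i=4^{-i}n,\qquad t_i=(u_i/N_i)^{1/d}.$$

We have $t_i\le u_i$, because $N_iu_i^{d-1}\ge1$. By (B1), w.h.p. $P_ng^2\le Cu_0^2$.

Assign each pair to the least $i$ with $|g(a_j)|\le u_i$. Class $i$ then contains at most $CN_i$ pairs. Those of length at most $t_i$ contribute at most $CN_it_i^2$. By (8), the others contribute at most $Ct_i^{2-d}u_i=CN_it_i^2$. The total is at most

$$C\sum_{i\ge0}n^{1-2/d}u_0^{2/d}\,2^{-i(2-6/d)}\le Cn\,\tau^{2-2/d}u_0^{2/d}\le Cn\tau u_0.\qquad\square$$

**Theorem 3** *Assume (A1) and let $d\ge7$. Matching satisfies $\Delta_n\le Cn^{-1/2-1/(d-1)}$ for every $P$ on $\Xi$. Under (A2) it satisfies $\Delta_n\le Cr_n$.*

*Proof* With $\tau$ as in Lemma 4, we must show that $\Delta_n\le C\tau/\sqrt n$. In both cases $r_n\le\tau/\sqrt n$.

Apply Lemma 3, and rotate coordinates in $\mathbb R^{k+1}$ so that the components $g_i$ of $\mathbf g=\mathbf f-P\mathbf f$ are uncorrelated. They are DC functions, with variances $\sigma_i^2$, say. Writing $Y=P_n\mathbf g$, we have

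$$\Delta_n\le\mathbb E\Psi(Y)-\mathbb E\Psi(Y+D\mathbf g)+Cr_n.$$

Condition on a sample for which Lemma 4 holds for every $g_i$. If $\gamma_j$ is standard normal, then $\sqrt{\pi/2}\,\mathbb E[\gamma_j\mid\operatorname{sign}\gamma_j]=\operatorname{sign}\gamma_j$. By concavity, replacing the coins in $D\mathbf g$ by independent variables $\sqrt{\pi/2}\,\gamma_j$ can only decrease the conditional mean of $\Psi$.

The covariance matrix of the resulting Gaussian vector is at most $k+1$ times its diagonal in the semidefinite order. By Lemma 4, it is therefore at most the deterministic matrix

$$\Sigma'=\operatorname{diag}\big(C\tau(\sigma_i+\tau)/n\big).$$

Adding a further independent centered Gaussian vector again decreases the mean of $\Psi$. Thus, for $N\sim\mathcal N(0,\Sigma')$ independent of the sample,

$$\mathbb E\Psi(Y+D\mathbf g)\ge\mathbb E\Psi(Y+N)-Cn^{-2}.$$

By (B3), replacing $Y$ by a Gaussian vector changes $\mathbb E\Psi(Y)$ and $\mathbb E\Psi(Y+N)$ by at most $C\log n/n\le Cr_n$. The two vectors are then centered Gaussians with independent coordinates. Their $i$th standard deviations differ by

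$$n^{-1/2}\Big(\sqrt{\sigma_i^2+C\tau(\sigma_i+\tau)}-\sigma_i\Big)\le C\tau/\sqrt n .$$

Couple the two vectors coordinatewise and use that $\Psi$ is Lipschitz. □

### 6.4 Arbitrary distributions

The larger bound in Theorem 3 cannot be improved.

**Theorem 4** *Let $d\ge2$. For every sufficiently large even $n$, there are a finitely supported $P$ on $\Xi$ and a problem satisfying (A1), with $d_x=K=1$, for which matching has $\Delta_n\ge cn^{-1/2-1/(d-1)}$.*

*Proof* Let $t=1/\lceil n^{1/(d-1)}\rceil$ and $\eta=1/25$. Call the points of $\{0\}\times\{t,2t,\dots,1\}^{d-1}$ *sites*. There are between $n$ and $2^{d-1}n$ of them. Let $\tilde\xi$ be a uniformly chosen site, displaced along the first axis by an independent amount that is uniform on $\{0,\eta t,2\eta t\}$. Take $X=[0,1]$ and $f_x=xg$, where $g(\xi)=\xi_1-\eta t$.

Call a site *full* if it receives exactly three observations and their displacements are distinct. The expected number of full sites is at least $cn$. Changing one observation changes this number by at most two, so w.h.p. there are at least $cn$ full sites.

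We claim that two of the observations at a full site are matched to each other. Otherwise all three partners belong to other sites. Two of these partners make an angle of at most $2\pi/3$ as seen from the full site, at distances $\alpha,\beta\ge t$. The two corresponding pairs have total length at least $\alpha+\beta-4\eta t$. By (5), matching these two partners to each other, and likewise the two observations at the site, costs at most $\alpha+\beta-t/4+2\eta t$. Since $6\eta<1/4$, this contradicts optimality.

Hence w.h.p. $\sum_j(g(a_j)-g(b_j))^2\ge cnt^2$. For such a sample, the Paley–Zygmund inequality gives a constant $c_1>0$ such that $|Dg|\ge c_1t/\sqrt n$ with conditional probability at least $c$. By the central limit theorem, $|P_ng|\le c_1t/(2\sqrt n)$ with probability at least $c$. Formula (2) now gives $\Delta_n\ge ct/\sqrt n$. □

**Theorem 5** *Assume (A1), and let each $f_x$ be a maximum of at most $K$ affine functions on $\Xi$. For every $P$ on $\Xi$, affine balancing satisfies $\Delta_n\le CKr_n\sqrt{\log n}$ if $d\ge4$, and $\Delta_n\le CKr_n$ if $d\ge7$.*

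*Proof* Condition on the sample, and consider round $l=0,1,\dots$, which has $N\le(1-c)^ln$ active indices. Integrating the crossing bound (B4) over axis-parallel half-spaces shows that the path through the ordered points has length at most $CN^{1-1/d}$. Hence the kept blocks have diameter at most $CN^{-1/d}$.

Fix $x$, and follow the martingale $\sum_i\chi_if_x(\tilde\xi^i)$. A move in a block leaves it unchanged if $f_x$ agrees with an affine function on that block. This is the case unless the block is split by one of the at most $K^2$ half-spaces on which one piece of $f_x$ dominates another. By (B4), at most $CK^2N^{1-1/d}$ blocks are split.

A move preserves $\sum_i\chi_i$, so each split block changes the martingale by at most $CN^{-1/d}$. The squares of these bounds sum to at most $CK^2((1-c)^ln)^{1-3/d}$ in round $l$. For $d\ge4$ the sum over all rounds is at most $CK^2n^{1-3/d}$. Step 3 contributes $O(1)$.

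By the Azuma–Hoeffding inequality, $Df_x$ is a centered subgaussian variable of scale $CKr_n$, plus a term bounded by $C/n\le Cr_n$. Taking a maximum over an $n^{-2}$-net of $X$ gives

$$\Delta_n\le\mathbb E\sup_x|Df_x|\le CKr_n\sqrt{\log n}.$$

For any bounded $g$, a move in a block $B$ changes $\sum_i\chi_ig(\tilde\xi^i)$ by at most $2\sum_{i\in B}|g(\tilde\xi^i)|$. The squares of these bounds sum to at most $CnP_ng^2$ in each of the $O(\log n)$ rounds. The Azuma–Hoeffding inequality therefore gives (1). For $d\ge7$, Lemma 3 now yields

$$\Delta_n\le C\,\mathbb E\|D\mathbf f\|+Cr_n\le CKr_n.\qquad\square$$

## 7 Summary and future work

Fix $d\ge7$, $d_x\ge1$ and $K\ge2^{d+3}$. Table 1 gives the exact order of the worst-case excess bias over problems satisfying (A1) with at most $K$ pieces.

**Table 1** Order of the worst-case excess bias for $d\ge7$

| Splitting rule | $P$ satisfying (A2) | Worst $P$ on $\Xi$ |
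|---|---|---|
| Best possible | $n^{-1/2-3/(2d)}$ | $n^{-1/2-3/(2d)}$ |
| Matching with fair coins | $n^{-1/2-3/(2d)}$ | $n^{-1/2-1/(d-1)}$ |
| Affine balancing | $n^{-1/2-3/(2d)}$ | $n^{-1/2-3/(2d)}$ |

For regular distributions, the Kantorovich criterion of [20] thus leads to a minimax rate-optimal split, and the constant does not depend on the size of the second stage. Over arbitrary distributions, Theorems 4 and 5 show that matching loses a power of $n$ as soon as $d\ge4$.

These are worst-case statements. The hard instances depend on $n$, and a single fixed problem may show a faster rate. We have not tracked how the constants depend on the dimensions, and we make no claim about the coverage of confidence intervals.

Several questions remain. For $d\le6$ our bounds for regular distributions differ by a logarithmic factor, and for $d\le3$ we have not determined the best rate over arbitrary distributions. We do not know whether the factor $K$ in Theorem 5 can be removed. It would also be useful to know the optimal rate when the number of batches grows with $n$.
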